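# Optimal splits of balance-weighted power-divergence criteria for classification trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Shih (1999) built two families of splitting criteria from the power divergence, $C(\lambda)$ and $D(\lambda)=\pi_L\pi_RC(\lambda)$ with $\lambda>-1$, where $\pi_L$ and $\pi_R$ are the proportions of the two subnodes. We place both in the family $(\pi_L\pi_R)^\gamma C(\lambda)$, $\gamma\ge0$, and maximize over all binary splits, allowing any fraction of a class to go to either side. The optimal splits keep every class whole, for all class proportions, if and only if $\gamma\le\max(\lambda,0)$. For $\gamma\le\max(\lambda,1)$ we determine all optimal splits, for any number of classes. This settles $D(\lambda)$ for every $\lambda>-1$. On the interval $1.793\ldots<\lambda<2$, which had been left open, the criterion favors a node size strictly between $0$ and $1/2$. For $-1<\lambda<1$ the published rule needs a correction: the optimal split divides the largest class once its proportion exceeds a threshold depending only on $\lambda$.

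*Keywords:* Classification tree, exclusive split, optimal split, power divergence, splitting criteria

## 1 Introduction

A splitting criterion can be understood by asking which split it would choose if every split were available. Breiman (1996) answers this question for the Gini, entropy and twoing criteria. For criteria based on a concave impurity, convexity shows that an optimal split need not divide any class. Kurkoski and Yagi (2014) give the corresponding fact for quantizers that maximize mutual information. Zimmermann (2019) compares the splits chosen by different concave impurities when there are two classes. Other criteria contain a factor that rewards balance. Taylor and Silverman (1993) use the factor $\pi_L\pi_R$ in their mean posterior improvement (MPI) criterion, and Klusowski (2019) considers powers of this factor for regression trees.

The closest work is Shih (1999), which introduces the families $C(\lambda)$ and $D(\lambda)=\pi_L\pi_RC(\lambda)$. Theorem 3 of that paper gives the optimal splits of $C(\lambda)$. Theorem 4 and the remark after it state that $D(\lambda)$ chooses the most balanced grouping of whole classes if $-1<\lambda<\lambda_0\approx1.79346$, and isolates the smallest class if $\lambda\ge2$. The range $\lambda_0\le\lambda<2$ is not treated.

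The argument there restricts attention to splits that keep all classes whole, by appeal to the exclusivity preference property of Taylor and Silverman. That property compares splits with the same value of $\pi_L\pi_R$, however, and a grouping of whole classes with a prescribed value of $\pi_L\pi_R$ need not exist. Convexity justifies the restriction for $C(\lambda)$. For $D(\lambda)$ we show that it is valid if $\lambda\ge1$ and invalid for every $-1<\lambda<1$. We know of no earlier correction or completion of the theorem.

We study the larger family $(\pi_L\pi_R)^\gamma C(\lambda)$ with $\lambda>-1$ and $\gamma\ge0$, allowing classes to be divided in any proportion. Section 2 expresses the cost of dividing classes as a weighted sum. Section 3 proves that optimal splits always keep the classes whole exactly when $\gamma\le\max(\lambda,0)$. Section 4 finds all optimal splits when $\gamma\le\max(\lambda,1)$, a region that contains both of Shih's families. Section 5 gives two numerical examples, and Section 6 concludes.

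## 2 Weighted sum of class losses

Consider a node with $J\ge2$ classes in proportions $\mathbf p=(p_1,\dots,p_J)$, all positive. As in Breiman (1996), a *split* sends a fraction $t_j\in[0,1]$ of class $j$ to the left subnode and the rest to the right. Write
$$\alpha=\pi_L=\sum_jp_jt_j,\qquad \beta=\pi_R=1-\alpha,$$
and require $0<\alpha<1$. The subnodes have class proportions $p_{jL}=p_jt_j/\alpha$ and $p_{jR}=p_j(1-t_j)/\beta$. Class $j$ is *divided* if $0<t_j<1$. A split is *exclusive* if it divides no class. Splits that differ only by an exchange of the subnodes are identified.

For $\lambda>-1$, the power divergence (Read and Cressie, 1988) and Shih's first family are
$$I^\lambda(\mathbf q:\mathbf p)=\frac{\sum_jq_j^{\lambda+1}p_j^{-\lambda}-1}{\lambda(\lambda+1)},\qquad C(\lambda)=\alpha I^\lambda(\mathbf p_L:\mathbf p)+\beta I^\lambda(\mathbf p_R:\mathbf p).$$
Throughout, values at $\lambda=0$ are defined by continuity. Put $v(x)=x(1-x)$ and
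$$\phi(t)=\frac{t-t^{\lambda+1}}{\lambda(\lambda+1)},\qquad \Psi_x(t)=x^{-\lambda}\phi(t)+(1-x)^{-\lambda}\phi(1-t),$$
$$g(x)=\Psi_x(x)=\frac{x^{1-\lambda}+(1-x)^{1-\lambda}-1}{\lambda(\lambda+1)}.$$
Since $\phi''(t)=-t^{\lambda-1}$, the functions $\phi$ and $\Psi_x$ are strictly concave. They vanish at $0$ and $1$ and are positive in between. Substituting $t^{\lambda+1}=t-\lambda(\lambda+1)\phi(t)$ into the definition of $C(\lambda)$ gives
$$C(\lambda)=g(\alpha)-\sum_jp_j\Psi_\alpha(t_j).\tag{1}$$
Thus an exclusive split has value $g(\alpha)$, and every divided class causes a loss.

One type of split will be needed often. Fix a class of proportion $1-a$, and let the right subnode contain members of this class only. Then $\alpha\ge a$, with equality for the exclusive split. Denote the value of $C(\lambda)$ by $c_a(\alpha)$. Direct substitution gives
$$c_a(\alpha)=\frac{a\alpha^{-\lambda}+(1-a)^{-\lambda}\{\alpha^{-\lambda}(\alpha-a)^{\lambda+1}+\beta\}-1}{\lambda(\lambda+1)}=g(a)-\alpha\Psi_a(a/\alpha).\tag{2}$$
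For $a<\alpha<1$ it follows that $c_a'(\alpha)=-K_a(a/\alpha)$, where
$$K_a(u)=\Psi_a(u)-u\Psi_a'(u)=\int_0^u\{a^{-\lambda}z^\lambda+(1-a)^{-\lambda}z(1-z)^{\lambda-1}\}\,dz.\tag{3}$$
Hence $c_a$ is strictly convex, and it decreases strictly from $c_a(a)=g(a)$ to $c_a(1)=0$.

**Lemma 1** Let $-1<\lambda<1$.

1. The function $g$ is symmetric about $1/2$ and strictly concave, and $g(0)=g(1)=0$.
2. The functions $\phi/v$ and $g/v$ are convex on $(0,1)$.
3. The functions $x^\lambda g(x)/(1-x)$ and $(1-x)^\lambda g(x)/(1-x)$ are strictly increasing on $(0,1)$.

**Proof.** Part (1), as in Shih (1999), follows from
$$g''(x)=\frac{\lambda-1}{\lambda+1}\{x^{-\lambda-1}+(1-x)^{-\lambda-1}\}.$$

For $f=\phi$ or $f=g$, integration by parts and a change of variable give
$$\frac{f(x)}{v(x)}=-\int_0^1f''(\xi)\min\Big(\frac{\xi}{x},\frac{1-\xi}{1-x}\Big)d\xi=-\iint_{y,z\ge0,\ y+z\le1}f''(xy+z)\,dy\,dz.$$
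In both cases $-f''$ is convex, which proves part (2).

By part (1), $g(x)/(1-x)$ is strictly increasing. This proves part (3) for the first function if $\lambda\ge0$, and for the second if $\lambda\le0$. If $0<\lambda<1$, the second function is a positive multiple of
$$1-(1-x)^\lambda\,\frac{1-x^{1-\lambda}}{1-x}.$$
The quotient is a chord slope of the increasing concave function $x^{1-\lambda}$. It is therefore positive and decreasing, and the claim follows. If $\lambda<0$, the first function equals
$$\frac{\phi(x)}{1-x}+x^{\lambda+1}\frac{\psi(x)}{x},\qquad \psi(x)=\frac{(1-x)^{-\lambda}-1}{\lambda(\lambda+1)}.$$
Both terms increase strictly, because $\phi$ is strictly concave with $\phi(1)=0$, and $\psi$ is increasing and convex with $\psi(0)=0$. ∎

## 3 A two-parameter family of splitting criteria

**Definition 1** For $\lambda>-1$ and $\gamma\ge0$, let
$$D_\gamma(\lambda)=(\pi_L\pi_R)^\gamma C(\lambda).$$
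A split is *optimal* if it maximizes $D_\gamma(\lambda)$ over all splits of the node.

Shih's families are $D_0(\lambda)=C(\lambda)$ and $D_1(\lambda)=D(\lambda)$. Up to constant factors, the entropy, chi-squared and MPI criteria are $D_0(0)$, $D_0(1)$ and $D_1(1)$. An exclusive split with $\pi_L=x$ has the value
$$h(x)=v(x)^\gamma g(x).$$

**Definition 2** A criterion is *globally exclusive* if, for every $\mathbf p$, all its optimal splits are exclusive.

We first limit the ways in which an optimal split can fail to be exclusive.

**Lemma 2** Optimal splits exist, and each divides at most one class.

**Proof.** The function $I^\lambda(\cdot:\mathbf p)$ is continuous on the simplex and vanishes at $\mathbf p$. So $D_\gamma(\lambda)$ extends continuously to $[0,1]^J$, with value $0$ when $\alpha\in\{0,1\}$. Exclusive splits have positive value, so the maximum is attained at a split.

If classes $i$ and $j$ are both divided, replace $(t_i,t_j)$ by $(t_i+\epsilon/p_i,\ t_j-\epsilon/p_j)$. This leaves $\alpha$ unchanged. By (1) the criterion is strictly convex in $\epsilon$, so it has no maximum at $\epsilon=0$. ∎

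Suppose that a split divides exactly one class. Let $m$ be the proportion of that class, $t$ the fraction of it sent left, and $s=1-t$. Let $a$ and $b$ be the total proportions of the undivided classes on the left and right. Then $a+b=1-m>0$ and
$$\alpha=a+mt,\qquad\beta=b+ms,\qquad C(\lambda)=g(\alpha)-m\Psi_\alpha(t).\tag{4}$$

**Lemma 3** Let $-1<\lambda<1$ and $0\le\gamma\le1$. If an optimal split divides a class, then this class has proportion $m>1/2$, and all other classes lie in the same subnode.

**Proof.** Label the subnodes so that $\alpha\le\beta$. By (4), the optimal value is less than $h(\alpha)$. By Lemma 1, $h(x)$ is an increasing function of $v(x)$. Hence $v(x)<v(\alpha)$ whenever $x$ is the total proportion of a set of classes. In particular, $m<\alpha$ or $m>\beta$.

Suppose that $m<\alpha$, so that $a,b>0$. Put $\rho=\phi/v$ and note that $g(1/2)=2^{\lambda-1}\rho(1/2)$. By Lemma 1(3), both $\alpha^{-\lambda}\beta/g(\alpha)$ and $\beta^{-\lambda}\beta/g(\alpha)$ are at least their common value $1/\rho(1/2)$ at $\alpha=1/2$. The convexity of $\rho$ now gives
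$$\frac{\beta\Psi_\alpha(t)}{g(\alpha)}\ge ts\,\frac{\rho(t)+\rho(s)}{\rho(1/2)}\ge2ts.$$
Put $w=m^2ts/v(\alpha)$, and choose $x\in\{a,b\}$ with the larger value of $v(x)$. The identity
$$v(\alpha)=s\,v(a)+t\,v(b)+m^2ts$$
shows that $0<1-w\le v(x)/v(\alpha)$. Since $m<\alpha$, we obtain
$$\frac{C(\lambda)}{g(\alpha)}\le1-\frac{2mts}{\beta}\le1-2w<(1-w)^2\le\frac{v(x)^2}{v(\alpha)^2}.$$
The function $g/v$ is symmetric and convex, and $v(x)<v(\alpha)$. So $g(\alpha)/v(\alpha)\le g(x)/v(x)$, and
$$D_\gamma(\lambda)<v(\alpha)^{\gamma-1}v(x)g(x)\le h(x).$$
An exclusive split is therefore better, which is a contradiction.

Thus $m>\beta\ge1/2$, and $a+b<\alpha$. Suppose that $a,b>0$. Keeping $\alpha$ fixed, we may put all undivided classes on the left, or all on the right. The fraction $t$ then becomes
$$t'=(\alpha-a-b)/m\in(0,t)\qquad\text{or}\qquad t''=\alpha/m\in(t,1).$$
Strict concavity gives $\Psi_\alpha(t)>\min\{\Psi_\alpha(t'),\Psi_\alpha(t'')\}$. By (4), one of the two new splits is better. Hence $a=0$ or $b=0$. ∎

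Lemma 3 leads to the splits described in (2). Their values are
$$W_a(\alpha)=v(\alpha)^\gamma c_a(\alpha),\qquad a\le\alpha<1,$$
with $W_a(a)=h(a)$. We set $W_a(1)=0$. For $0<a<u<1$, let $r(a,u)=W_a(a/u)/W_a(a)$. By (2),
$$r(a,u)=\Big\{\frac{u-a}{u^2(1-a)}\Big\}^\gamma\Big\{1-\frac{\phi(u)}{u}\,\frac{a^{1-\lambda}}{g(a)}-\frac{\phi(1-u)}{u}\,\frac{a(1-a)^{-\lambda}}{g(a)}\Big\}.\tag{5}$$

**Lemma 4** Fix $u\in(0,1)$ and $\gamma\ge0$.

1. If $-1<\lambda<1$, then $r(a,u)$ is strictly decreasing in $a$.
2. As $a\to0$, $r(a,u)$ tends to $u^{\lambda-\gamma}$ if $\lambda\ge0$, and to a limit not less than $u^{-\gamma}/(1-\lambda)$ if $-1<\lambda<0$.

**Proof.** Both factors in (5) are positive, and the first is nonincreasing in $a$. Lemma 1(3) with $x=1-a$ shows that $a^{1-\lambda}/g(a)$ and $a(1-a)^{-\lambda}/g(a)$ increase strictly. This proves part (1).

As $a\to0$, the first factor tends to $u^{-\gamma}$. If $\lambda\ge0$, then $a^{1-\lambda}/g(a)\to\lambda(\lambda+1)$ and $a/g(a)\to0$, so the second factor tends to $u^\lambda$. If $\lambda<0$, then $a^{1-\lambda}/g(a)\to0$ and $a/g(a)\to\lambda(\lambda+1)/(\lambda-1)$. Concavity gives $\phi(1-u)/u\le-\phi'(1)=1/(\lambda+1)$. The limit of the second factor is therefore at least $1/(1-\lambda)$. ∎

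The range $\lambda\ge1$ needs a different argument. We shall use the inequality
$$\alpha^{2-\lambda}-\alpha\ \ge\ \beta^{2-\lambda}-\beta\qquad(\lambda\ge1,\ 0<\alpha\le1/2),\tag{6}$$
which is strict if $\lambda>1$ and $\alpha<1/2$. It is trivial for $\lambda=1$. For $1<\lambda<2$, the difference of the two sides is strictly concave in $\alpha$ on $[0,1/2]$ and vanishes at both ends. For $\lambda\ge2$, the function $x^{2-\lambda}-x$ is strictly decreasing.

**Lemma 5** If $\lambda\ge1$ and $0\le\gamma\le\lambda$, then no optimal split divides a class.

**Proof.** Suppose that an optimal split has the form (4), with $\alpha\le\beta$. Put
$$\delta=\beta-\alpha,\quad A=a\alpha^{-\lambda},\quad B=b\beta^{-\lambda},\quad T=(t/\alpha)^\lambda,\quad S=(s/\beta)^\lambda.$$
Regard $F=\lambda(\lambda+1)C(\lambda)$ as a function of $\alpha$, with $a$, $b$ and $m$ fixed. Then
$$F=A+B+mtT+msS-1,\tag{7}$$
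$$F'=-\frac{\lambda A}{\alpha}+\frac{\lambda B}{\beta}+\Big(1+\frac{\lambda a}{\alpha}\Big)T-\Big(1+\frac{\lambda b}{\beta}\Big)S,\tag{8}$$
$$\frac{F''}{\lambda(\lambda+1)}=\frac{A}{\alpha^2}+\frac{B}{\beta^2}+\frac{a^2T}{\alpha^2mt}+\frac{b^2S}{\beta^2ms}>\frac{A}{\alpha^2}+\frac{B}{\beta^2}.\tag{9}$$
At the optimum $F>0$, and $\log F+\gamma\log(\alpha\beta)$ has an interior maximum. Hence
$$\alpha\beta F'+\gamma\delta F=0,\qquad \alpha^2\beta^2F''\le\gamma(\gamma\delta^2+\alpha^2+\beta^2)F.\tag{10}$$

*Case 1: $t<\alpha$.* Here $T<1<S$. By (10), the quantity $Z=\alpha\beta F'+\lambda\delta F$ equals $(\lambda-\gamma)\delta F\ge0$. We show that $Z<0$.

Substitute $a=\alpha-mt$ and $b=\beta-ms$ in (7) and (8). For fixed $\alpha$ and $t$, the resulting expression for $Z$ is affine in $m$. The actual $m$ lies in $[0,\beta/s]$, so it suffices to examine the two endpoints.

At $m=0$, inequality (6) gives
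$$Z=\alpha\beta(1+\lambda)(T-S)+\lambda\{(\beta^{2-\lambda}-\beta)-(\alpha^{2-\lambda}-\alpha)\}<0.$$

At $m=\beta/s$ we have $b=0$ and $a=1-m\in(0,\alpha)$. Put $u=a/\alpha$. Then $S=(1-a)^{-\lambda}$ and $T=(1-u)^\lambda S$. Since $(1+\lambda u)(1-u)^\lambda\le1$, equation (8) gives $F'\le-\lambda A/\alpha$. The convexity of $(1-x)^{-\lambda}$ gives $S-1\le u(\beta^{-\lambda}-1)$. Using $T<1$ in (7), we find
$$F\le A-a+\beta(S-1)\le A+u(\beta^{1-\lambda}-1).$$
Since $\delta\le\beta$ and $\alpha A=u\alpha^{2-\lambda}$, it follows from (6) that
$$Z\le\lambda u\{-\alpha^{2-\lambda}+\beta^{2-\lambda}-\beta\}\le-\lambda a<0.$$

*Case 2: $t\ge\alpha$.* Here $S\le1\le T$, and
$$a\le\alpha(1-m)\le\beta(1-m)\le b.$$
The function $\tau(z)=(\lambda+1)z^\lambda-\lambda z^{\lambda+1}$ is at most $1$ for $z\ge0$. Rearranging (7) and (8) with the help of $a+b+m=1$ gives
$$F-\alpha F'=(1+\lambda)\{A-a(T-S)\}+b\,\tau(1/\beta)+m\,\tau(s/\beta)-1\le(1+\lambda)A.$$
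By (10), the left side equals $(1+\gamma\delta/\beta)F$. Combining this bound on $F$ with (9) and the inequality in (10), we get
$$\lambda(\beta^2A+\alpha^2B)<\frac{\gamma}{1+\gamma\delta/\beta}\,(\gamma\delta^2+\alpha^2+\beta^2)A.$$
The right side is nondecreasing in $\gamma$, so we may replace $\gamma$ by $\lambda$. This gives
$$(1+\lambda\delta/\beta)(\beta^2A+\alpha^2B)<(\lambda\delta^2+\alpha^2+\beta^2)A.\tag{11}$$
On the other hand, $b\ge a$ implies $B\ge A(1+\delta/\alpha)^{-\lambda}\ge A(1-\lambda\delta/\alpha)$. The left side of (11) is thus at least
$$(\beta^2+\lambda\delta\beta)A+\alpha^2B\ge(\beta^2+\lambda\delta\beta+\alpha^2-\lambda\delta\alpha)A,$$
which equals the right side. This is a contradiction. ∎

**Theorem 1** Let $\lambda>-1$ and $\gamma\ge0$. Then $D_\gamma(\lambda)$ is globally exclusive if and only if
$$\gamma\le\max(\lambda,0).$$
If $\gamma>\max(\lambda,0)$, then for every $J\ge2$ the ratio of the optimal value to the best value of an exclusive split tends to infinity as $\max_jp_j\to1$.

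**Proof.** Let $\gamma\le\max(\lambda,0)$. Lemma 5 covers $\lambda\ge1$. If $\lambda<1$, then by Lemma 3 it suffices to show that $r(a,u)<1$ whenever $0<a<u<1$. For $\gamma=0$ this follows from (5). For $0<\gamma\le\lambda$, Lemma 4 gives $r(a,u)<u^{\lambda-\gamma}\le1$.

Now let $\gamma>\max(\lambda,0)$ and $a=1-\max_jp_j$. The function $h$ is increasing near $0$. This is clear for $\lambda\le1$, and for $\lambda>1$ it follows from $xh'(x)/h(x)\to\gamma+1-\lambda>0$ as $x\to0$. Every exclusive split has a subnode of proportion at most $a$. For small $a$, the best exclusive value is therefore $h(a)$, and the ratio in the theorem is at least $r(a,u)$ for every $u\in(a,1)$. Let $a\to0$ and then $u\to0$, and apply Lemma 4(2). ∎

## 4 Optimal splits

We now identify the optimal splits for $0\le\gamma\le\max(\lambda,1)$. When $\lambda<1$, the criterion balances the subnodes by grouping whole classes, unless the largest class reaches a threshold. When $\lambda>1$, it keeps all classes whole and favors a node size determined by $\lambda$ and $\gamma$.

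Call $\min(\alpha,\beta)$ the *size* of a split. The *most balanced* exclusive splits are those of largest size. We begin with the maxima of $W_a$.

**Lemma 6** Let $-1<\lambda<1$ and $0<\gamma\le1$. If $W_a$ has a local maximum at $\hat\alpha\in(a,1)$, then $\hat\alpha$ is the largest root in $(a,1)$ of
$$\gamma(1-2\alpha)\,c_a(\alpha)=\alpha(1-\alpha)K_a(a/\alpha).\tag{12}$$
In particular, there is at most one such point. It satisfies $\hat\alpha<\gamma/(2\gamma+1)$, and $uK_a'(u)\le3K_a(u)$ at $u=a/\hat\alpha$.

**Proof.** The derivative $W_a'$ has the sign of $\gamma(1-2\alpha)c_a+\alpha\beta c_a'$, so the roots of (12) are the critical points of $W_a$. Strict convexity and $c_a(1)=0$ give $\beta c_a'<-c_a$. Hence $W_a'<0$ whenever $\alpha\ge\gamma/(2\gamma+1)$. Note that $\gamma/(2\gamma+1)\le1/3$.

On $(a,1/2)$, the derivative $W_a'$ has the sign of $Q=\gamma c_a+\omega c_a'$, where $\omega=\alpha\beta/(1-2\alpha)$. With $u=a/\alpha$, differentiation gives
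$$\frac{\alpha Q'}{\omega K_a(u)}=\frac{uK_a'(u)}{K_a(u)}-\Big\{(\gamma+1)\frac{1-2\alpha}{1-\alpha}+\frac{2\alpha}{1-2\alpha}\Big\}.\tag{13}$$
Since $\lambda<1$, the binomial series of $(1-z)^{\lambda-1}$ has positive coefficients. By (3), $K_a(u)$ is a sum of powers of $u$ with positive coefficients. Its logarithm is therefore convex in $\log u$. Thus $uK_a'(u)/K_a(u)$ is nondecreasing in $u$, and so nonincreasing in $\alpha$. The expression in braces has derivative
$$2(1-2\alpha)^{-2}-(\gamma+1)(1-\alpha)^{-2}>0.$$
Hence (13) is strictly decreasing in $\alpha$.

At $\hat\alpha$ we have $Q=0$ and $Q'\le0$. It follows that $Q'<0$ and $Q<0$ on $(\hat\alpha,1/2)$, so $\hat\alpha$ is the largest root. Finally, the expression in braces is at most $3$ for $\alpha\le1/3$. Together with $Q'(\hat\alpha)\le0$, this gives the last assertion. ∎

For $-1<\lambda<1$ and $0\le\gamma\le1$, define from (5) the threshold
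$$a^*(\lambda,\gamma)=\sup\{a\in(0,1):\ r(a,u)>1\text{ for some }u\in(a,1)\},$$
with $\sup\emptyset=0$. It depends on neither $J$ nor $\mathbf p$.

**Theorem 2** Let $-1<\lambda<1$ and $0\le\gamma\le1$. Then $a^*=a^*(\lambda,\gamma)$ is at most $\gamma/(2\gamma+1)$, and it is positive if and only if $\gamma>\max(\lambda,0)$. With $a=1-\max_jp_j$, the optimal splits of $D_\gamma(\lambda)$ are as follows.

1. If $a>a^*$, they are exactly the most balanced exclusive splits.
2. If $a<a^*$, there is one optimal split, and it divides the largest class. One subnode contains members of that class only. The other contains the rest of that class and all other classes, and its proportion is the largest root of (12) in $(a,1)$.
3. If $a=a^*$, there are exactly two optimal splits. One isolates the largest class, and the other is the split described in part (2).

**Proof.** If $\gamma=0$, then $a^*=0$, and the result follows from Theorem 1 and Lemma 1(1). Let $\gamma>0$. The condition for $a^*>0$ follows from Lemma 4. If $r(a,u)>1$ for some $u$, then $W_a$ has an interior maximum, so the upper bound on $a^*$ follows from Lemma 6.

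We next maximize $W_a$ on $[a,1]$. By Lemma 4(1), $r(a,u)\ge1$ implies $r(a',u)>1$ for all $a'\in(0,a)$. Hence the endpoint $a$ is the only maximizer if $a>a^*$. If $a<a^*$, the maximum is interior, and by Lemma 6 it is attained only at the largest root of (12).

Consider $a=a^*>0$. Continuity from the right in $a$ gives $r(a^*,u)\le1$ for all $u$, so the endpoint is a maximizer. Take $a_n\uparrow a^*$, let $\hat\alpha_n$ maximize $W_{a_n}$, and put $u_n=a_n/\hat\alpha_n$. Lemma 6 gives
$$u_n>3a_n,\qquad u_nK_{a_n}'(u_n)\le3K_{a_n}(u_n).$$
By (3), as $u\to1$,
$$(1-u)^{1-\lambda}K_a'(u)\to(1-a)^{-\lambda},\qquad(1-u)^{1-\lambda}K_a(u)\to0,$$
uniformly for $a$ near $a^*$. The $u_n$ are therefore bounded away from $1$. A subsequence converges to some $u\in[3a^*,1)$, and $r(a^*,u)=1$. So $W_{a^*}$ also has an interior maximizer, which is unique by Lemma 6.

We return to the node. By Lemma 3, an optimal split that is not exclusive divides the largest class and has value $W_a(\alpha)$ for some $\alpha>a$. This value must be at least the exclusive value $W_a(a)$, which is impossible if $a>a^*$. Since $h$ increases strictly on $(0,1/2]$, part (1) follows.

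If $a\le a^*$, then $a\le1/3$, and the unique best exclusive split isolates the largest class. Its value is $W_a(a)$. The optimal splits therefore correspond exactly to the maximizers of $W_a$, which proves parts (2) and (3). ∎

For $\lambda>1$, it remains to find the shape of $h$. Differentiation gives, for $0<\alpha<1/2$,
$$\frac{h'(\alpha)}{h(\alpha)}=\frac{\beta-\alpha}{\alpha\beta}\{\gamma-\eta(\alpha)\},\qquad \eta(\alpha)=\frac{(\lambda-1)(\beta^\lambda-\alpha^\lambda)}{(\beta-\alpha)\{\alpha^{\lambda-1}+\beta^{\lambda-1}-(\alpha\beta)^{\lambda-1}\}}.\tag{14}$$

**Lemma 7** If $\lambda>1$, then $\eta$ increases strictly on $(0,1/2)$ from $\lambda-1$ to
$$\gamma_0(\lambda)=\frac{\lambda(\lambda-1)}{2-2^{1-\lambda}}.$$

**Proof.** Put $\mu=\lambda-1$ and $\delta=\beta-\alpha$. Then $\eta=\mu V/U$, where
$$U=1-(1-\alpha^\mu)(1-\beta^\mu),\qquad V=\frac{\beta^\lambda-\alpha^\lambda}{\delta}=\frac\lambda2\int_{-1}^1\Big(\frac{1+\delta z}{2}\Big)^\mu dz.$$
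The limits at $0$ and $1/2$ can be read from these formulas.

Let $\mu\le1$. Then $V$ is an even concave function of $\delta$, so it is nondecreasing in $\alpha$. The strict form of (6) gives
$$\frac{d}{d\alpha}\log(1-U)=\frac{\mu}{\beta^{2-\lambda}-\beta}-\frac{\mu}{\alpha^{2-\lambda}-\alpha}>0.$$
Thus $U$ decreases strictly, and $\eta$ increases strictly.

Let $\mu>1$. Then $V$ is an even convex function of $\delta$, so $(\alpha\beta)^\mu/V$ increases strictly in $\alpha$. With $\theta=\frac12\log(\beta/\alpha)$,
$$\frac UV=1-\frac{\sinh\{(\mu-1)\theta\}}{\sinh\{(\mu+1)\theta\}}-\frac{(\alpha\beta)^\mu}{V}.$$
The ratio of hyperbolic sines decreases in $\theta$, because $z\coth z$ is increasing for $z>0$. It therefore increases in $\alpha$, and $U/V$ decreases strictly. ∎

**Theorem 3** Let $\lambda>1$ and $0\le\gamma\le\lambda$. The optimal splits of $D_\gamma(\lambda)$ are as follows.

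1. If $\gamma\le\lambda-1$, they are exactly the splits that isolate a smallest class.
2. If $\lambda-1<\gamma<\gamma_0(\lambda)$, let $\alpha^*$ be the unique root of $\eta(\alpha)=\gamma$ in $(0,1/2)$. Among the sizes of exclusive splits, let $x^-$ be the largest not above $\alpha^*$ and $x^+$ the smallest not below it, omitting either if it does not exist. The optimal splits are exactly the exclusive splits whose size maximizes $h$ on $\{x^-,x^+\}$.
3. If $\gamma\ge\gamma_0(\lambda)$, they are exactly the most balanced exclusive splits.

For $\lambda=1$, the optimal splits are all exclusive splits if $\gamma=0$, and the most balanced exclusive splits if $0<\gamma\le1$.

**Proof.** By Lemma 5, we need only maximize $h$ over the sizes of exclusive splits. Apply (14) and Lemma 7 on $(0,1/2]$. In case (1), $h$ decreases strictly. In case (2), it increases strictly up to $\alpha^*$ and then decreases strictly. In case (3), it increases strictly. For $\lambda=1$ we have $h=v^\gamma/2$. ∎

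Since $2-2^{-\mu}$ is concave and positive for $\mu\ge0$, the quotient $\mu/(2-2^{-\mu})$ is increasing. Hence $\gamma_0$ is strictly increasing. The root of $\gamma_0(\lambda)=1$ is Shih's constant $\lambda_0\approx1.79346$. Setting $\gamma=1$ in Theorems 2 and 3 gives the following replacement for Theorem 4 of Shih (1999).

**Corollary 1** For every $\mathbf p$, the optimal splits of $D(\lambda)$ are as follows.

1. If $-1<\lambda<1$, they are given by Theorem 2, with $0<a^*(\lambda,1)\le1/3$. In particular, the most balanced exclusive splits are optimal if and only if $\max_jp_j\le1-a^*(\lambda,1)$.
2. If $1\le\lambda\le\lambda_0$, they are the most balanced exclusive splits.
3. If $\lambda_0<\lambda<2$, they are the exclusive splits given by Theorem 3(2).
4. If $\lambda\ge2$, they are the splits that isolate a smallest class.

**Remark.** In a finite sample, each $t_j$ is confined to a grid that contains $0$ and $1$. Every conclusion above in which the optimal splits are exclusive therefore carries over unchanged. The root of (12) need not correspond to a grid point, but Section 5.1 shows that exclusivity also fails with integer counts.

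For $\gamma>\max(\lambda,1)$, Lemma 2 and Theorem 1 apply, but we do not list all optimal splits. Lemma 3 does not extend to arbitrarily large $\gamma$. With three equal classes, every exclusive split has $\pi_L\pi_R=2/9$, whereas $(t_1,t_2,t_3)=(1,1/2,0)$ has $\pi_L\pi_R=1/4$ and is better once $\gamma$ is large.

## 5 Case studies

Two constructed nodes illustrate the new kinds of behavior of $D(\lambda)$. The numbers are rounded evaluations of the formulas above.

### 5.1 A dominant class

Take 100 objects with class counts $95$, $3$ and $2$. Split A separates the two small classes from the large one and is the most balanced exclusive split. Split B moves five objects of the large class into the small subnode. Equation (2) with $a=0.05$ gives these values of $100\,D(\lambda)$.

| | $\lambda=-1/2$ | $\lambda=0$ | $\lambda=2/3$ | $\lambda=1$ |
|---|---|---|---|---|
| Split A | 1.195 | 0.943 | 1.502 | 2.375 |
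| Split B | 1.370 | 1.163 | 1.587 | 2.132 |

Theorem 4(1) of Shih (1999) would make Split A optimal in all four columns. In fact the Freeman–Tukey, entropy and Cressie–Read members prefer Split B. The MPI criterion prefers Split A, as Corollary 1(2) requires.

The imbalance need not be this strong. For $\lambda=0$ and $\gamma=1$ we have $W_{0.1}(0.2)\approx0.0298$ and $W_{0.1}(0.1)\approx0.0293$, so $a^*(0,1)>0.1$. Thus the optimal split of $D(0)$ divides any class that makes up at least 90% of the node, however the remaining classes are distributed.

### 5.2 An intermediate node size

Take class counts $1$, $9$, $40$ and $50$, and let $\lambda=1.9$. Then $\alpha^*\approx0.12$, so $x^-=0.10$ and $x^+=0.40$.

| Size $x$ | 0.01 | 0.10 | 0.40 | 0.50 |
|---|---|---|---|---|
| $\lambda(\lambda+1)h(x)$ | 0.625 | 0.724 | 0.688 | 0.683 |

The optimal split separates the first two classes from the last two. It neither isolates the smallest class nor uses the perfectly balanced exclusive split.

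## 6 Conclusions

Multiplying a power-divergence criterion by $(\pi_L\pi_R)^\gamma$, $\gamma\ge0$, rewards balance, and it keeps the classes whole at every optimum exactly when $\gamma\le\max(\lambda,0)$. The entropy criterion thus tolerates no positive exponent, and the MPI criterion has the smallest $\lambda$ for which $D(\lambda)$ is globally exclusive.

For $\gamma\le\max(\lambda,1)$, the optimal splits are now known for all class proportions. In particular, the description of $D(\lambda)$ in Shih (1999) is corrected for $-1<\lambda<1$, proved over all splits for $1\le\lambda<\lambda_0$ and $\lambda\ge2$, and completed for $\lambda_0\le\lambda<2$.
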